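\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\gap}{gap}

\title{Top-$k$ Classification and the Computational Price of Cardinality}
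\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of top-$k$ classification when some linear
scoring function on $\Rset^d$ ranks the correct label among its first $k$ on
every example. For $k=1$, linear programming solves this problem. We show that
for larger $k$ it is hard, even if the learner may return far more than $k$
labels. Assume that continuous learning with errors is exponentially hard. Then
for every $C$ there are constants $k$ and $c>0$ such that, with $d^c$ classes, no
algorithm running in time $d^C$ does noticeably better than a random set of the
same average cardinality. The data have margin $1/d$, and the algorithm may use
any surrogate loss, any hypothesis set and any rule for choosing the cardinality.
The same bound holds unconditionally for statistical query algorithms.
Conversely, we give a polynomial-time algorithm with cardinality $O(kd/\log d)$
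for any number of classes. Efficiency therefore costs a factor polynomial in $d$
in the cardinality. Finally, for each fixed $k$, including $k=2$, we show that
reaching any constant cardinality is as hard, for non-uniform algorithms, as
learning intersections of $k$ halfspaces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A top-$k$ classifier returns $k$ labels and is correct if the true label is one
of them. The criterion suits tasks with many similar classes, where a simple
model may be unable to put the right label first and still place it reliably
near the top. It also gives the user a way to buy accuracy: when $k$ labels are
not enough, the classifier can return more, possibly a different number for each
input.

Such classifiers are trained by minimizing surrogate losses \citep{lapin}, and
the theory has concentrated on the consistency of these losses. \citet{mao} study
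$\sH$-consistency bounds \citep{awasthi} for the top-$k$ loss. They also
introduce cardinality-aware prediction, in which the size of the predicted set is
learned, and \citet{cortes} develop it further. Their bounds contain a
minimizability gap, which measures the limitations of the hypothesis set $\sH$.
For $k=1$, the gap of the logistic loss vanishes whenever a linear hypothesis
makes no error. For $k>1$ it need not vanish, as \citet{mao} point out. Indeed,
\citet{yang} show that the logistic loss can fail on data for which a linear
hypothesis has zero top-$2$ error, and the surrogates that they prove consistent
on such data are not convex. Is there any efficient method that succeeds when a
perfect linear top-$k$ classifier exists? If not, how many more labels must an
efficient method return?

The obstacle is not statistical, since polynomially many examples suffice for
linear hypotheses. More generally, the sample complexity of learning with lists
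is now well understood \citep{charikar,pabbaraju}. Less is known about
computation. The list perceptron of \citet{moran} assumes separability in the
top-$1$ sense. An intersection of $k$ halfspaces can be encoded as a top-$k$
problem with $k+1$ classes, so hardness results for intersections
\citep{klivans,dv,tiegel24} apply to learners that return exactly $k$ labels. On
those instances, however, one extra label makes the task trivial. Hardness
results for noisy halfspaces \citep{daniely,dkmr,tiegel23} concern distributions
on which every linear hypothesis errs. To our knowledge, no published result
excludes a polynomial-time learner that always returns $2k$ labels.

This paper shows that a factor polynomial in the dimension $d$ is both necessary
and sufficient. In Section~\ref{sec:lower}, we prove that for every
polynomial-time learner there are a constant $k$ and a top-$k$ realizable
distribution with $n=d^{\Omega(1)}$ classes on which
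\[
\text{accuracy}\;\le\;\frac{\text{average cardinality}}{n}+o(1).
\]
This is the accuracy of a random set. The result rests on the exponential
hardness of continuous learning with errors (Section~\ref{sec:clwe}). A slightly
weaker bound follows from the subexponential hardness of ordinary learning with
errors (Section~\ref{sec:lwe}), and no assumption is needed for statistical query
learners (Section~\ref{sec:sq}). Consequently, the minimizability gap cannot be
removed by a better choice of tractable surrogate
(Section~\ref{sec:surrogates}).

In these bounds, the constant $k$ grows with the exponent of the running time. We
do not prove superpolynomial hardness for a fixed $k$ from a standard assumption.
For fixed $k$, Section~\ref{sec:fixed} shows that no constant number of extra
labels avoids the long-standing problem of learning intersections of $k$
halfspaces. Section~\ref{sec:algorithm} gives a polynomial-time algorithm with
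cardinality $O(kd/\log d)$.

\section{Preliminaries}
\label{sec:pre}

Inputs are vectors in $\Rset^d$ with rational coordinates of at most $B$ bits,
and the label set is $[n]=\{1,\dots,n\}$. Norms are Euclidean and logarithms are
natural. We write $\sH$ for the set of linear scoring functions
$h(x,y)=\ip{w_y}{x}$, and $\hh_j(x)$ for the label with the $j$th largest score.
The top-$k$ loss $\ell_k(h,x,y)$ is zero if $y$ is one of
$\hh_1(x),\dots,\hh_k(x)$, and one otherwise. For a loss $\ell$, we denote by
$\sE_\ell(h)$ its expectation and by $\sE^*_\ell(\sG)$ the infimum of that
expectation over a hypothesis set $\sG$. The next notion is that of \citet{mao},
with a margin added.

\begin{definition}
Let $k<n$. A distribution $\sD$ is \emph{top-$k$ realizable} if some $h\in\sH$
satisfies $h(x,y)>h(x,\hh_{k+1}(x))$ almost surely. It is top-$k$ realizable
\emph{with margin $\gamma$} if $h$ can be chosen with all $\|w_y\|\le1$ so that,
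almost surely, $\|x\|\le1$ and $h(x,y)\ge h(x,\hh_{k+1}(x))+\gamma$.
\end{definition}

A \emph{learner} receives independent examples from $\sD$ and the input $x$ of a
fresh example $(x,y)$. It returns a set $S\subseteq[n]$. Nothing is assumed about
how $S$ is computed, and the running time covers both training and prediction.
\emph{Polynomial time} means polynomial in $d$, $n$ and $B$, with an exponent
that does not depend on $k$. In the hardness assumptions and lower bounds,
algorithms may be randomized and non-uniform.

\begin{definition}
The \emph{accuracy}, \emph{cardinality} and \emph{advantage} of a learner on
$\sD$ are
\[
\acc=\Pr[y\in S],\qquad \card=\E|S|,\qquad \adv=\acc-\frac{\card}{n},
\]
where the randomness includes the training sample.
\end{definition}

Thus $\adv=\E[\Delta]$ for the statistic
\[
\Delta=1_{y\in S}-\frac{|S|}{n}\in[-1,1].
\]
If $y$ is uniform and independent of everything the learner sees, then
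$\E[\Delta]=0$. Each of our lower bounds shows that a realizable distribution
cannot be told apart from this situation.

\section{Cardinality Lower Bounds for Efficient Learners}
\label{sec:lower}

All the lower bounds of this section use one construction, which we apply to
three sources of hardness.

\subsection{Phase sources and the hard distribution}
\label{sec:construction}

\begin{definition}
\label{def:source}
An \emph{$(N,R)$-phase source} consists of a random variable $a$, a known map
$\zeta$ with values in $\Rset^p$, a real noise $\omega$ independent of $a$, and a
set of secrets $v\in\Rset^p$. A \emph{sample with secret $v$} is a pair $(a,b)$
with
\[
b=\ip{v}{\zeta(a)}+\omega \bmod 1,\qquad b\in[0,1).
\]
Every secret must satisfy:
\begin{enumerate}
\item[(i)] $p+1\le R$ and $4\pi^2(\|v\|^2+1)\le R$;
\item[(ii)] $\Pr\big[\,|\omega|>1/8 \text{ or } \|\zeta(a)\|^2+1>R\,\big]\le e^{-N}$;
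\item[(iii)] $\Pr\big[\,|\ip{v}{\zeta(a)}|>\tau+1\,\big]\le2e^{-\tau^2/(2N)}$ for all $\tau\ge0$.
\end{enumerate}
\end{definition}

Fix secrets $v_1,\dots,v_n$ and a degree $D$. Let $K=(eR/D)^D$, and let
$\Psi(z)=(z^\alpha/\sqrt{\alpha!})_{|\alpha|\le D}$ be the vector of normalized
monomials of $z\in\Rset^{p+1}$. We generate an example as follows.
\begin{enumerate}
\item Draw $y$ uniformly from $[n]$. Independently, for each $i\in[n]$, draw a
sample $(a_i,b_i)$ with secret $v_i$.
\item For each $i\ne y$, replace $b_i$ by $b_i+\frac12\bmod1$. Then set
$z_i=(\zeta(a_i),b_i)$ for all $i$.
\item Form $\bar x=(\Psi(z_1),\dots,\Psi(z_n))/\sqrt{nK}$, padded with zeros to
dimension $d$. Compute from $z_1,\dots,z_n$, by a fixed rounding rule, a point
$x$ of the unit ball with $O(\log d)$ bits per coordinate, such that
$\|x-\bar x\|\le d^{-2}$ whenever $\|\bar x\|\le1$.
\end{enumerate}
We denote by $\sQ$ the law of $(x,y)$.

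\begin{lemma}
\label{lem:construction}
Let $D$ be a multiple of $4$ with $80\le D\le R$, let $k<n$, and let
$d\ge n(2eR/D)^D$. Set
\[
\eta=2\exp\Big(-\frac{D^2}{3200N}\Big),\qquad \xi=(n\eta)^k+ne^{-N},
\]
and assume that $\xi\le1/2$. Then, for any secrets, $\sQ$ is within total
variation distance $\xi$ of a distribution $\sD$ that has uniform labels and is
top-$k$ realizable with margin $1/d$. For the realizing hypothesis $h$, the set
$\{i:h(x,i)>0\}$ contains $y$ almost surely and has expected size at most
$1+2n\eta$.
\end{lemma}

Appendix~\ref{app:construction} contains the proof. The score of class $i$ is a
Taylor polynomial of $\cos 2\pi(\ip{v_i}{\zeta(a_i)}-b_i)$. This polynomial lies
above the cosine on the whole real line, so its errors never hurt the true label.
They can promote a wrong label, but only with probability $\eta$ and
independently across labels. A top-$k$ error needs $k$ simultaneous promotions,
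an event too rare for an efficient learner to observe.

Approximating a periodic function by a polynomial on typical inputs, and then
linearizing it, is the method of \citet{daniely}, \citet{dkmr} and
\citet{tiegel23} for noisy halfspaces. The choice of a degree linear in $N$,
which makes the error exponentially small, is used by \citet{aw} for the
probabilistic rank of the inner product. What we add is the use of one block per
class, which turns a one-sided error into exact top-$k$ realizability with
$n\gg k$.

\subsection{Continuous learning with errors}
\label{sec:clwe}

A sample of continuous learning with errors (CLWE) in dimension $N$ is a pair
$(a,b)$ with
\[
a\sim\mathcal N\big(0,\tfrac1{2\pi}I_N\big),\qquad
b=2\sqrt N\ip{u}{a}+\omega\bmod1,\qquad
\omega\sim\mathcal N\big(0,\tfrac1{2\pi N^2}\big).
\]
The secret $u$ is a uniformly random unit vector, shared by all samples.

\begin{assumption}
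\label{ass:clwe}
There is $c_0\in(0,1]$ such that, for all large $N$, no algorithm running in time
$e^{c_0N}$ distinguishes, with advantage $e^{-c_0N}$, CLWE samples from samples
in which $b$ is uniform and independent of $a$.
\end{assumption}

For these parameters, \citet{bruna} give a quantum reduction to CLWE from
approximating worst-case problems on $N$-dimensional lattices within polynomial
factors. The best known algorithms for those problems take time $2^{\Omega(N)}$.
The following is our main result.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:clwe} holds. For every $C\ge2$ there are
constants
\[
c=\Omega\Big(\frac1{C\log^2C}\Big)\qquad\text{and}\qquad k_0=O(C^2\log^2C)
\]
with the following property. Let $d$ be large enough and let
$k_0\le k<n\le d^c$. Then, for every learner running in time $d^C$, there is a
distribution with uniform labels and $B=O(\log d)$, top-$k$ realizable with
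margin $1/d$, on which
\[
\acc\le\frac{\card}{n}+d^{-C}.
\]
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}. The implied constants depend
only on $c_0$. Since $k_0$ does not depend on $d$ or $n$, a linear model needs a
constant number of labels, while the learner needs a constant fraction of $d^c$
labels to reach constant accuracy.

The bound also scales with $k$. For $k_0\le k\le d$, start from
$\lfloor d^c\rfloor$ classes and split each into $\lfloor k/k_0\rfloor$ equally
likely subclasses with identical scores. The distribution is then top-$k$
realizable, and the proof applies unchanged to its $\Omega(kd^c)$ classes.

\subsection{Learning with errors}
\label{sec:lwe}

A sample of learning with errors (LWE) with modulus $q$ \citep{regev} is a pair
$(a,b)$, where $a$ is uniform in $\Zset_q^N$ and $b=\ip sa/q+\omega\bmod1$. Here
$\omega\sim\mathcal N(0,N^{-2})$, and the secret $s$ is uniform in $\Zset_q^N$.

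\begin{assumption}
\label{ass:lwe}
There is a polynomially bounded modulus $q(N)$ such that, for every $\beta<1$ and
all large $N$, no algorithm running in time $\exp(N^\beta)$ distinguishes, with
advantage $\exp(-N^\beta)$, LWE samples from samples in which $b$ is uniform and
independent of $a$.
\end{assumption}

\begin{theorem}
\label{thm:lwe}
Suppose that Assumption~\ref{ass:lwe} holds, and fix $\nu\in(0,1/2)$ and $C\ge2$.
Then the conclusion of Theorem~\ref{thm:main} holds for all large $d$ and all
$k,n$ with
\[
(\log d)^\nu\le k<n\le\exp\big((\log d)^{1-\nu}\big).
\]
\end{theorem}

See Appendix~\ref{app:lwe} for the proof. The function
$\exp((\log d)^{1-\nu})$ also appears in the hardness results for noisy
halfspaces cited above. Here it bounds the cardinality for data on which the
linear hypothesis never errs.

\subsection{Statistical queries}
\label{sec:sq}

A statistical query learner does not see examples. It adaptively submits
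functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an additive
tolerance. It then outputs a set predictor.

\begin{theorem}
\label{thm:sq}
Without any assumption, the conclusion of Theorem~\ref{thm:main} holds for every
statistical query learner that makes at most $d^C$ queries of tolerance $d^{-C}$,
for a suitable choice of valid answers. The running time of the learner is
unrestricted.
\end{theorem}

The proof, in Appendix~\ref{app:sq}, uses parity functions as the phase source,
with an independent secret for each class.

\subsection{Surrogate losses and cardinality-aware prediction}
\label{sec:surrogates}

\begin{corollary}
\label{cor:aware}
Suppose that Assumption~\ref{ass:clwe} holds. For every polynomial-time learner
there are constants $k$ and $c>0$ such that, for all large $d$ and
$n=\lfloor d^c\rfloor$, the following hold on some distribution that is top-$k$
realizable with margin $1/d$.
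\begin{enumerate}
\item[(a)] Either $\acc<1/2$ or $\card\ge n/3$.
\item[(b)] The cardinality-aware loss $1_{y\notin S}+|S|/n$ has expectation at
least $1-d^{-2}$ for the learner. It has expectation at most $2/n$ for a
predictor $S=\{i:h(x,i)>0\}$ with $h\in\sH$.
\end{enumerate}
\end{corollary}

The short proof is in Appendix~\ref{app:main}. The loss in (b) is that of
\citet{mao}, with a linear cardinality cost.

Part (a) limits what any surrogate can guarantee. Let $\ell$ be a surrogate loss
on a hypothesis set $\sG$, which may be much richer than $\sH$. Suppose that, on
all distributions that are top-$k$ realizable with margin $1/d$,
\[
\sE_{\ell_L}(g)\le(dn)^{O(1)}\big(\sE_\ell(g)-\sE^*_\ell(\sG)\big)^{\Omega(1)}
\qquad\text{for all }g\in\sG.
\]
Suppose also that, with probability $3/4$, a hypothesis with surrogate estimation
error $\epsilon$ can be found and evaluated in time $(dnB/\epsilon)^{O(1)}$, all
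exponents being independent of $k$. This gives a polynomial-time learner with
$\acc\ge1/2$ and $\card=L$. Hence $L\ge d^{\Omega(1)}$ for some constant $k$.
Convexity plays no role in this argument. For $k=1$, in contrast, tractable
surrogates that are consistent on realizable data do exist \citep{long,yang}.

\section{Fixed $k$ and Intersections of Halfspaces}
\label{sec:fixed}

Theorem~\ref{thm:main} does not cover values such as $k=2$ or $k=5$. For these,
we relate the problem to a classical one. No polynomial-time algorithm is known
for learning intersections of two halfspaces under arbitrary distributions.
\citet{aps} obtain time $2^{\sqrt d(\log d)^{O(k)}}$ for $k$ halfspaces, and
linear separation over a fixed feature map provably needs superpolynomially many
features \citep{bmt}.

\begin{theorem}
\label{thm:fixed}
Fix any integers $n>k\ge2$. Suppose that a polynomial-time learner has advantage
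at least $(dB)^{-O(1)}$ on every top-$k$ realizable distribution with $n$ equally
likely classes. Then intersections of $k$ halfspaces are PAC learnable, under
arbitrary distributions, in non-uniform polynomial time.
\end{theorem}

Appendix~\ref{app:fixed} gives the proof. A learner with accuracy $1/2$ and
constant cardinality $L\ge k$ has advantage $1/4$ when $n=4L$. So an efficient
algorithm that returns a million labels, and is right half of the time on top-$2$
realizable data, would already learn intersections of two halfspaces. The same
conclusion holds for every other constant.

The reduction builds each example by an elimination process. Every set of $k$
classes owns an instance of the intersection problem, and the score of a class is
a product of linear forms, one from each set that contains it. A positive point
of an instance leaves all signs unchanged. A negative point eliminates at least
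one of its $k$ classes. The process uses a negative point only when all $k$
classes are wrong and still alive. This rule depends on the hidden halfspaces of
the earlier instances, which is why the resulting learner is non-uniform.

\section{An Efficient Algorithm for Any Number of Classes}
\label{sec:algorithm}

A polynomial loss in cardinality is also sufficient, and it requires no margin.

\begin{theorem}
\label{thm:algorithm}
Let $\lambda\ge1$ and $\epsilon,\delta\in(0,1)$. There is a uniform randomized
algorithm running in time
$e^{O(\lambda)}\,\mathrm{poly}(d,n,B,1/\epsilon,\log(1/\delta))$ that returns a
set predictor $g$ with
\[
|g(x)|\le34\,k\,(1+d/\lambda)\qquad\text{for all }x.
\]
On every top-$k$ realizable distribution, $\Pr[y\notin g(x)]\le\epsilon$ with
probability at least $1-\delta$.
\end{theorem}

The algorithm and its analysis are in Appendix~\ref{app:algorithm}. It trains one
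halfspace for each pair of classes, using random subsamples as in \citet{kearns}
and the sampling argument of \citet{clarkson}. It keeps the labels that lose few
pairwise comparisons, and then boosts the resulting lists in the spirit of
\citet{brukhim}. With $\lambda=1+\log d$, it runs in polynomial time and has
cardinality $O(kd/\log d)$.

\section{Conclusion}

The existence of a perfect linear top-$k$ classifier does not allow efficient
prediction of small sets. Under Assumption~\ref{ass:clwe}, and unconditionally
for statistical queries, every polynomial-time learner loses a factor
$d^{\Omega(1)}$ in cardinality for some constant $k$. A factor $O(d/\log d)$ is
always achievable. Hypothesis-set-specific guarantees for tractable top-$k$
surrogates must therefore pay such a factor or assume more than realizability.

Two questions remain open. The exponent in our lower bound decreases as the
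allowed running time grows, and we do not know whether cardinality $kd^{0.99}$ is
achievable in polynomial time. For fixed $k$, we prove superpolynomial hardness
only relative to intersections of $k$ halfspaces.

\appendix

\section{Proof of Lemma~\ref{lem:construction}}
\label{app:construction}

\paragraph{The polynomial.}
Let
\[
P(t)=\sum_{j=0}^{D/2}(-1)^j\frac{(2\pi t)^{2j}}{(2j)!}.
\]
Repeated integration of $\cos\le1$ shows that the even Taylor polynomials of the
cosine are alternately upper and lower bounds on all of $\Rset$. Since $4$
divides $D$,
\[
0\le P(t)-\cos2\pi t\le\frac{(2\pi|t|)^{D+2}}{(D+2)!}
\le\Big(\frac{2\pi e|t|}{D+2}\Big)^{D+2}\qquad\text{for all }t\in\Rset.
\]
For $|t|\le D/20$, the right-hand side is at most $0.86^{82}<0.2$. As
$\cos(\pi/4)>0.7$, we obtain
\begin{align}
P(t)&\ge0.7 &&\text{if } t\in\Zset+[-\tfrac18,\tfrac18],\label{eq:on}\\
P(t)&\le-0.5 &&\text{if } t\in\Zset+\tfrac12+[-\tfrac18,\tfrac18]
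\text{ and } |t|\le D/20.\label{eq:off}
\end{align}

\paragraph{Linear scores.}
The vector $\Psi(z)$ has $\binom{p+1+D}{D}\le(2eR/D)^D$ coordinates, so $\bar x$
fits in $\Rset^d$. The multinomial theorem gives
$\ip uz^j/j!=\sum_{|\alpha|=j}u^\alpha z^\alpha/\alpha!$. Hence, if
$\|z\|^2\le R$,
\begin{equation}
\label{eq:norm}
\|\Psi(z)\|^2=\sum_{j\le D}\frac{\|z\|^{2j}}{j!}
\le\Big(\frac RD\Big)^D\sum_{j\le D}\frac{D^j}{j!}\le K.
\end{equation}
Let $u_i=2\pi(v_i,-1)$ and $t_i=\ip{v_i}{\zeta(a_i)}-b_i$, where $b_i$ is the
value after step~2. Then $\ip{u_i}{z_i}=2\pi t_i$. Define $w_i\in\Rset^d$ to be
zero outside block $i$. Inside that block, its coordinate $\alpha$ is
$(-1)^{|\alpha|/2}u_i^\alpha/\sqrt{K\alpha!}$ if $|\alpha|$ is even, and zero
otherwise. By (i) and \eqref{eq:norm}, $\|w_i\|\le1$. The multinomial theorem
also gives $K\sqrt n\,\ip{w_i}{\bar x}=P(t_i)$.

Let $h(x,i)=\ip{w_i}{x}$. If all $\|z_i\|^2\le R$, then $\|\bar x\|\le1$ by
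\eqref{eq:norm}. In that case, since $K\sqrt n\le d$,
\begin{equation}
\label{eq:round}
\big|K\sqrt n\,h(x,i)-P(t_i)\big|\le d\cdot d^{-2}\le0.1.
\end{equation}

\paragraph{The good event.}
Call a label $i\ne y$ \emph{exceptional} if $|\ip{v_i}{\zeta(a_i)}|>D/40+1$.
Given $y$, these events are independent, and by (iii) each has probability at
most $\eta$. If $i\ne y$ is not exceptional, then $|t_i|\le D/40+2\le D/20$.

Call an outcome \emph{good} if fewer than $k$ labels are exceptional and the
event in (ii) occurs for no block. Given $y$, an outcome fails to be good with
probability at most $\binom nk\eta^k+ne^{-N}\le\xi$. Define $\sD$ by drawing $y$
uniformly, and then the rest conditionally on $y$ and on being good. It has
uniform labels and is within distance $\xi$ of $\sQ$.

On a good outcome, $t_y\in\Zset+[-\frac18,\frac18]$, and
$t_i\in\Zset+\frac12+[-\frac18,\frac18]$ for $i\ne y$. By \eqref{eq:on},
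\eqref{eq:off} and \eqref{eq:round},
\[
K\sqrt n\,h(x,y)\ge0.6,\qquad
K\sqrt n\,h(x,i)\le-0.4\quad\text{for every non-exceptional }i\ne y.
\]
At least $n-k$ labels satisfy the second inequality. The margin is therefore at
least $1/(K\sqrt n)\ge1/d$. The set $\{i:h(x,i)>0\}$ contains $y$, and all its
other members are exceptional. Conditioning on an event of probability at least
$1/2$ at most doubles the expected number of exceptional labels. So the set has
expected size at most $1+2n\eta$. \qed

\section{Proofs of the cardinality lower bounds}

We first record the reduction shared by Theorems~\ref{thm:main}
and~\ref{thm:lwe}.

\begin{lemma}
\label{lem:reduction}
In the setting of Lemma~\ref{lem:construction}, suppose that $\zeta$ can be
evaluated in time $(\log d)^{O(1)}$. Suppose also that a learner running in time
$T$ has advantage at least $\epsilon$ on $\sD$ for all secrets. Then samples of
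the source can be distinguished from samples with uniform independent $b$, in
time $O(Td^2)$ and with advantage at least $\epsilon/2-(T+1)\xi$.
\end{lemma}

\begin{proof}
Use $n(T+1)$ of the given samples to generate $T+1$ examples by steps 1--3. Run
the learner for at most $T$ steps, with the last example as the test example,
taking $S=\emptyset$ if it has not stopped. Accept with probability
$(1+\Delta)/2$.

If the samples have secret $v$, the examples are independent draws from $\sQ$
with $v_1=\dots=v_n=v$. Their joint law is within $(T+1)\xi$ of that of draws
from $\sD$. Thus $\E[\Delta]\ge\epsilon-2(T+1)\xi$.

If $b$ is uniform and independent of $a$, the shift in step~2 does not change its
law. The labels are then uniform and independent of the inputs, and
$\E[\Delta]=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:aware}}
\label{app:main}

For large $N$, CLWE is an $(N,200N)$-phase source with $\zeta(a)=a$ and
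$v=2\sqrt Nu$. Condition (i) holds because $4\pi^2(4N+1)\le200N$. For (ii), we
have $\Pr[|\omega|>1/8]\le2e^{-\pi N^2/64}$. Also $\E e^{\pi\|a\|^2/2}=2^{N/2}$,
so $\Pr[\|a\|^2>199N]\le e^{-2N}$. Condition (iii) holds because $\ip va$ is a
centered Gaussian of variance $2N/\pi\le N$.

Choose the constants
\begin{equation}
\label{eq:constants}
A=\frac{12(C+1)}{c_0},\qquad
\rho=\frac1{8A\log(400eA)},\qquad
c=\frac{A\rho^2}{7000},\qquad
k_0=\Big\lceil\frac{2C+1}{c}\Big\rceil.
\end{equation}
The constants $c$ and $k_0$ have the stated orders, and $c<1/2$. Since
$\log(400e/\rho)\le2\log(400eA)$, we have $A\rho\log(400e/\rho)\le1/4$.

Given $d$, let $N=\lceil A\log d\rceil$ and $D=4\lceil\rho N/4\rceil$. For large
$d$, we have $80\le D\le R$ and
\[
n\Big(\frac{2eR}{D}\Big)^D\le d^c\Big(\frac{400e}{\rho}\Big)^{\rho N+4}
=O(d^{c+1/4})\le d.
\]
Furthermore, $\eta\le2d^{-A\rho^2/3200}\le d^{-2c}$ for large $d$. Hence
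\begin{equation}
\label{eq:xi}
n\eta\le d^{-c},\qquad \xi\le d^{-ck_0}+d^{1-A}\le2d^{-2C-1}.
\end{equation}
So Lemma~\ref{lem:construction} applies.

Suppose that a learner running in time $d^C$ had advantage greater than $d^{-C}$
on all the resulting distributions. Lemma~\ref{lem:reduction} would give a
distinguisher for CLWE with running time $O(d^{C+2})$ and advantage at least
$d^{-C}/2-4d^{-C-1}\ge d^{-C}/4$. Since $e^{c_0N}\ge d^{12(C+1)}$, this
contradicts Assumption~\ref{ass:clwe}. Theorem~\ref{thm:main} follows.

For the corollary, note that $n\le d$ and $B=O(\log d)$ on these instances. A
polynomial-time learner thus runs in time $d^C$ for some $C\ge2$. Apply the
theorem with $k=k_0$ and $n=\lfloor d^c\rfloor$. If $\acc\ge1/2$, then
$\card\ge n(1/2-d^{-2})\ge n/3$, which is (a). The expected loss of the learner
in (b) is $1-\adv\ge1-d^{-2}$. By Lemma~\ref{lem:construction} and \eqref{eq:xi},
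the predictor $\{i:h(x,i)>0\}$ has expected loss at most $(1+2n\eta)/n\le2/n$.
\qed

\subsection{Proof of Theorem~\ref{thm:lwe}}
\label{app:lwe}

Let $\zeta(a)$ consist of the indicators $1_{a_i=j}$, for $i\in[N]$ and
$j\in\Zset_q$, followed by the constant $1$. Let $v_{i,j}$ be the fractional part
of $js_i/q$. Let the last coordinate of $v$ be minus the integer nearest to
$\E\sum_iv_{i,a_i}$. Then $\ip v{\zeta(a)}\equiv\ip sa/q\pmod1$.

This inner product is within $1/2$ of a centered sum of $N$ independent
variables, each ranging over an interval of length $1$. Hoeffding's inequality
gives (iii). Conditions (i) and (ii) hold for large $N$ with $R=80(Nq+N^2)$,
which is polynomial in $N$.

Write $l=\log d$, and set $N=\lceil l^{1+\nu/2}\rceil$ and
$D=4\lceil l/\log^2l\rceil$. Then
\[
(2eR/D)^D=\exp(O(l/\log l)),\qquad D^2/N=\Omega(l^{1-\nu/2}/\log^4l).
\]
For large $d$, it follows that $n(2eR/D)^D\le d$ and
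$n\eta\le\exp(-l^{1-2\nu/3})$. Since $k\ge l^\nu$,
\[
\xi\le\exp(-l^{1+\nu/3})+de^{-N}\le d^{-2C-1}.
\]
By Lemma~\ref{lem:reduction}, a learner contradicting the theorem would give a
distinguisher for LWE with time $O(d^{C+2})$ and advantage at least $d^{-C}/4$.
Choose $\beta<1$ with $\beta(1+\nu/2)>1$. Then $\exp(N^\beta)$ grows faster than
any power of $d$, and Assumption~\ref{ass:lwe} is violated. \qed

\subsection{Proof of Theorem~\ref{thm:sq}}
\label{app:sq}

Let $a$ be uniform in $\{0,1\}^N$, let $\omega=0$, and let
$\zeta(a)=(a_1-\frac12,\dots,a_N-\frac12,1)$. For $s\in\{0,1\}^N$, let
$v=(s/2,f)$, where $f$ is the fractional part of $\sum_is_i/4$. Then
$b=\ip sa/2\bmod1$. Conditions (i) and (ii) hold with $R=200N$, and (iii) follows
from Hoeffding's inequality. We use the parameters of Appendix~\ref{app:main}
with $c_0=1$, so \eqref{eq:xi} holds. The secrets $s^1,\dots,s^n$ of the $n$
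blocks are drawn independently and uniformly.

Let $\sQ_i$ be the law obtained from $\sQ$ by replacing $b_{i+1},\dots,b_n$ with
independent uniform elements of $\{0,\frac12\}$. Then $\sQ_n=\sQ$. The law
$\sQ_0$ does not depend on the secrets, and under it $y$ is independent of $x$.
As a law of $(y,(a_j,b_j)_{j\le n})$, $\sQ_i$ has density
\[
\prod_{j\le i}\Big(1+(-1)^{2b_j+1_{j\ne y}}(-1)^{\ip{s^j}{a_j}}\Big)
\]
with respect to $\sQ_0$.

Fix a function $\phi(x,y)\in[-1,1]$. By this formula,
\[
\E_{\sQ_i}\phi-\E_{\sQ_{i-1}}\phi=\E_{a_i}\big[F(a_i)(-1)^{\ip{s^i}{a_i}}\big],
\qquad
F(a_i)=\E_{\sQ_{i-1}}\big[\phi\cdot(-1)^{2b_i+1_{i\ne y}}\,\big|\,a_i\big].
\]
The function $F$ is bounded by $1$ and does not depend on $s^i$. By Parseval's
identity, the difference has mean square at most $2^{-N}$ over $s^i$. Summing
over $i$ and using $N\ge12(C+1)\log d$, we obtain
\begin{equation}
\label{eq:sq}
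\E_{s^1,\dots,s^n}\Big|\E_{\sQ}\phi-\E_{\sQ_0}\phi\Big|\le n2^{-N/2}\le d^{-4C-3}.
\end{equation}

Let the oracle for $\sD$ answer $\E_{\sQ_0}\phi$ whenever this answer is valid,
and $\E_\sD\phi$ otherwise. Fix the coins of the learner, and consider its run
when all answers come from $\sQ_0$. This run determines at most $d^C$ queries and
a set predictor, hence a function $\Delta(x,y)$. None of these functions depends
on the secrets.

By \eqref{eq:sq} and Markov's inequality, except with probability
$8d^{-2C-3}$ over the secrets, each of these functions has expectations under
$\sQ$ and $\sQ_0$ within $d^{-C}/4$ of each other. Its expectations under $\sD$
and $\sQ_0$ then differ by at most $d^{-C}/4+2\xi\le d^{-C}/2$. In that case, the
actual run coincides with the one considered. Since $\E_{\sQ_0}\Delta=0$, it has
$\E_\sD\Delta\le d^{-C}/2$.

Averaged over coins and secrets, the advantage is at most
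$d^{-C}/2+8d^{-2C-3}\le d^{-C}$. Some choice of secrets satisfies this bound.
\qed

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

We learn intersections of $k$ halfspaces on the finite set $Z$ of vectors in
$\Rset^p$ with $B$-bit coordinates. Since $Z$ is finite, after appending a
constant coordinate we may take the halfspaces to be open and homogeneous.

An \emph{instance} $I$ consists of $k$ vectors $u_1,\dots,u_k$ and two
distributions $\mu_+,\mu_-$ on $Z$. Under $\mu_+$, all $\ip{u_i}{z}$ are
positive. Under $\mu_-$, at least one of them is not. The integers $k$ and $n$
are constants throughout.

\subsection{The elimination process}

List the $k$-subsets of $[n]$ as $T_1,\dots,T_J$. Take instances
$I_1,\dots,I_J$, and index the $k$ vectors of $I_j$ as $(u^j_a)_{a\in T_j}$. Draw
$y$ uniformly from $[n]$ and set $U=[n]$. For $j=1,\dots,J$:
\begin{itemize}
\item if $T_j\subseteq U\setminus\{y\}$, draw $z_j\sim\mu^j_-$ and remove from
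$U$ every $a\in T_j$ with $\ip{u^j_a}{z_j}\le0$;
\item otherwise, draw $z_j\sim\mu^j_+$.
\end{itemize}
Let $x$ be the concatenation, over $a\in[n]$, of the tensors
$\bigotimes_{j:\,a\in T_j}z_j$. Its dimension and bit length are polynomial in
$p$ and $B$. The scores
\[
h(x,a)=\prod_{j:\,a\in T_j}\ip{u^j_a}{z_j}
\]
are linear in $x$.

\begin{lemma}
\label{lem:elimination}
For all instances $I_1,\dots,I_J$, the law of $(x,y)$ is top-$k$ realizable.
\end{lemma}

\begin{proof}
A label that is never removed has only positive factors. A removed label has one
non-positive factor, from the step that removed it. Its earlier factors are
positive because it survived those steps. Its later factors are positive because
every later set that contains it receives a positive point. Thus $h(x,a)>0$ if
and only if $a$ belongs to the final set $U$. The label $y$ is never removed.

Suppose that the final set $U\setminus\{y\}$ contained some $T_j$. Since $U$ only
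shrinks, step $j$ would have drawn a negative point and removed a member of
$T_j$, which is a contradiction. Hence $|U|\le k$, and
$h(x,y)>0\ge h(x,\hh_{k+1}(x))$.
\end{proof}

\subsection{From an advantage to a test}

On these distributions, let the learner use $m$ training examples and have
advantage at least $\epsilon_0$. Both $m$ and $1/\epsilon_0$ are polynomial in
$p$ and $B$. Set $\theta=\epsilon_0/(J(m+1))$.

A \emph{test} is a circuit $\Phi\colon Z^m\times Z\to[-1,1]$ together with signs
$\sigma_1,\dots,\sigma_m$. For an instance $I$, let $\mathbf z$ have independent
entries with laws $\mu_{\sigma_1},\dots,\mu_{\sigma_m}$, and define
\[
\gap(\Phi,I)=\E_{\mathbf z}\Big[\E_{z\sim\mu_-}\Phi(\mathbf z,z)
-\E_{z\sim\mu_+}\Phi(\mathbf z,z)\Big].
\]

\begin{lemma}
\label{lem:test}
There is a bound $s$, polynomial in $p$ and $B$, with the following property. For
every finitely supported distribution $\Pi$ over instances, some test of size at
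most $s$ satisfies $\E_{I\sim\Pi}\gap(\Phi,I)\ge\theta$.
\end{lemma}

\begin{proof}
We use a hybrid argument \citep{gm}. Draw $I_1,\dots,I_J$ independently from
$\Pi$. Generate $m+1$ examples, the last being the test example, and write
$z_{j,i}$ for the point $z_j$ of example $i$. Order the pairs $(j,i)$
lexicographically, with $j$ first. In hybrid $r$, the first $r$ points follow the
elimination process, and every later point $z_{j,i}$ is drawn from $\mu^j_+$.

In hybrid $0$, the labels are independent of the inputs, so $\E[\Delta]=0$. In
hybrid $J(m+1)$, Lemma~\ref{lem:elimination} gives $\E[\Delta]\ge\epsilon_0$.
Hence $\E[\Delta]$ increases by at least $\theta$ between two consecutive
hybrids, which differ at some pair $(j,i)$.

Let $W$ consist of the labels, the coins of the learner, the instances other than
$I_j$, and all points $z_{j',i'}$ with $j'\ne j$. Points with $j'<j$ are
generated without reference to $I_j$. Points with $j'>j$ are drawn from
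$\mu^{j'}_+$ in both hybrids. So $W$ has the same law in the two hybrids, and it
is independent of $I_j$. Fix a value of $W$ for which the conditional increase is
at least $\theta$.

This value determines, for each $i'$ and in each of the two hybrids, whether
$z_{j,i'}$ is drawn from $\mu^j_+$ or from $\mu^j_-$. The two patterns agree for
$i'\ne i$. Since the increase is positive, $z_{j,i}$ is negative in the later
hybrid and positive in the earlier one.

Let $\Phi$ compute $\Delta$ as a function of $\mathbf z=(z_{j,i'})_{i'\ne i}$ and
$z=z_{j,i}$, with the labels, the coins and the other points hard-wired. The
other instances themselves need not be stored. So the size of $\Phi$ is bounded
by a polynomial in $p$ and $B$ that does not depend on $\Pi$.
\end{proof}

The next lemma is a standard covering argument, close to those of
\citet{lipton}.

\begin{lemma}
\label{lem:cover}
For every finite family $\sI$ of instances, there is a list of at most
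$1+(4/\theta)\log|\sI|$ tests of size at most $s$ such that each $I\in\sI$ has
$\gap(\Phi,I)\ge\theta/2$ for some $\Phi$ in the list.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:test} to the uniform distribution on the instances not yet
covered. Gaps are at most $2$, so the resulting test has gap at least $\theta/2$
on at least a $\theta/4$ fraction of them. Add it to the list and repeat.
\end{proof}

\subsection{Boosting}

We are given $M$ examples labeled by an intersection of $k$ halfspaces. Let
$\kappa=\theta/32$ and $T=\lfloor2\kappa^{-2}\log M\rfloor+1$. We run $T$ rounds
of boosting \citep{freund}, starting from unit weights. Each round finds a
classifier with weighted accuracy at least $\frac12+\kappa$, and multiplies the
weights of the correctly classified points by $1-\kappa$.

The final total weight is at most $M\exp(-T\kappa/2-T\kappa^2)$. A point that is
classified correctly at most $T/2$ times has weight at least
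$(1-\kappa)^{T/2}\ge\exp(-T\kappa/2-T\kappa^2/2)$. By the choice of $T$, no such
point exists. The majority vote is therefore correct on the whole sample.

It remains to find the classifier of each round. If one class has normalized
weight at least $\frac12+\kappa$, a constant classifier suffices. Otherwise, the
two class-conditional weighted distributions, together with a fixed consistent
choice of halfspaces, form an instance. This instance is determined by the
labeled sample and by $M$ exponents in $\{0,\dots,T\}$. The family $\sI$ of all
such instances thus has $\log|\sI|$ polynomial in $p$, $B$ and $M$. The list
provided by Lemma~\ref{lem:cover} for $\sI$ is the advice of our learner.

Some test $\Phi$ in the list has gap at least $\theta/2$ on the current instance.
With probability at least $\theta/8$ over $\mathbf z$, the function
$\Phi(\mathbf z,\cdot)$ has expectations under $\mu_-$ and $\mu_+$ that differ by
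at least $\theta/4$. Since $\Phi=-1+\int_{-1}^11_{\Phi>\tau}\,d\tau$, there is
then a threshold $\tau$ with
\[
\Pr_{\mu_-}[\Phi(\mathbf z,z)>\tau]-\Pr_{\mu_+}[\Phi(\mathbf z,z)>\tau]\ge\theta/8.
\]
Predict negative when $\Phi(\mathbf z,z)>\tau$. The two class weights are within
$\kappa$ of $\frac12$, so the weighted accuracy is at least
$\frac12+\theta/16-\kappa=\frac12+\kappa$. The learner finds such a classifier
with high probability in polynomial time. It tries all tests in the list,
polynomially many draws of $\mathbf z$, and all thresholds that differ on the
sample, and it measures each weighted accuracy exactly.

The final hypothesis is a majority of $T$ circuits, each of size polynomial in
$s$. It is described by $\mathrm{poly}(p,B)\log M$ bits. A fixed hypothesis with
error above $\epsilon$ fits the sample with probability at most
$e^{-\epsilon M}$. By a union bound over descriptions, some $M$ polynomial in
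$p$, $B$, $1/\epsilon$ and $\log(1/\delta)$ gives error at most $\epsilon$ with
probability at least $1-\delta$. \qed

\section{Proof of Theorem~\ref{thm:algorithm}}
\label{app:algorithm}

\subsection{One pair of classes}

For a distribution $\mu$ on a finite set of pairs $(x,\sigma)$ with
$\sigma\in\{\pm1\}$, let $\mathrm{err}(w)=\Pr_\mu[\sigma\ip wx\le0]$. For a set
$F$ of such pairs, let $w(F)$ be the vector of least norm satisfying
$\sigma\ip wx\ge1$ on $F$, if there is one. It can be computed in polynomial
time, as can the solution of any rational convex quadratic program
\citep{kozlov}. By the optimality conditions and Carath\'eodory's theorem for
cones, $w(F)=w(F_0)$ for some $F_0\subseteq F$ with $|F_0|\le d$.

\begin{lemma}
\label{lem:pair}
Let $w^*$ be any vector and let $\eta=\mathrm{err}(w^*)+1/n$. Given $\mu$, but
not $w^*$, one can find a vector $w=w(F)$ with
$\mathrm{err}(w)\le2\eta(1+d/\lambda)$, with probability at least $1-\delta'$.
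The running time is $e^{O(\lambda)}\log(2/\delta')$ times a polynomial.
\end{lemma}

\begin{proof}
For each integer $r$ with $0\le r\le\lambda n$, repeat the following
$\lceil2e^{2\lambda}\log(2/\delta')\rceil$ times: draw a set $F$ of $r$
independent points from $\mu$, and compute $w(F)$ if it exists. Return the
candidate with the smallest error. The bound is trivial if $\eta\ge1/2$, so assume
that $\eta<1/2$ and consider $r=\lfloor\lambda/\eta\rfloor$.

Call a point \emph{clean} if $\sigma\ip{w^*}x>0$. All $r$ points are clean with
probability at least $(1-\eta)^r\ge e^{-2\lambda}$. Given this event, they are
independent draws from the clean part of $\mu$, and $w(F)$ exists.

Among any $r+1$ clean points, at most $d$ can violate the solution computed from
the other $r$, because each such point must belong to $F_0$. By symmetry, the
expected error of $w(F)$ on the clean part is at most
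$d/(r+1)\le d\eta/\lambda$. With conditional probability at least $1/2$, this
error is at most $2d\eta/\lambda$, and then
$\mathrm{err}(w(F))\le\eta+2d\eta/\lambda$. Each repetition with this value of
$r$ thus succeeds with probability at least $e^{-2\lambda}/2$.
\end{proof}

\subsection{A weak set predictor}

Let $\nu$ be any distribution on the training sample, and let
$h(x,a)=\ip{w_a}x$ be the realizing hypothesis. For $a<b$, let
$p_{ab}=\Pr_\nu[y\in\{a,b\}]$. If $p_{ab}>0$, apply Lemma~\ref{lem:pair} to $\nu$
conditioned on $y\in\{a,b\}$, with sign $+1$ for $a$ and $-1$ for $b$, and with
$w^*=w_a-w_b$. Let $w_{ab}$ be the output and let $\eta_{ab}$ be the value of
$\eta$. If $p_{ab}=0$, set $w_{ab}=0$ and $\eta_{ab}=1/n$.

At most $k-1$ labels other than $y$ score at least as high as $y$. Also
$\sum_{a<b}p_{ab}=n-1$. Hence
\[
\sum_{a<b}p_{ab}\eta_{ab}
=\E_\nu\big|\{b\ne y:h(x,b)\ge h(x,y)\}\big|+\frac{n-1}n\le k.
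\]

Say that $a$ beats $b$ at $x$ if $\ip{w_{ab}}x>0$, and that $b$ beats $a$
otherwise. Suppose that all calls to Lemma~\ref{lem:pair} succeed. Then the
expected number of labels that beat $y$ is at most
\[
\sum_{a<b}p_{ab}\cdot2\eta_{ab}(1+d/\lambda)\le\Lambda,
\qquad\text{where }\Lambda=2k(1+d/\lambda).
\]
Let $g_\nu(x)$ be the set of labels that are beaten at most $4\Lambda$ times at
$x$. By Markov's inequality, $\Pr_\nu[y\in g_\nu(x)]\ge3/4$. The members of
$g_\nu(x)$ suffer $\binom{|g_\nu(x)|}2$ defeats among themselves. Therefore
$|g_\nu(x)|\le8\Lambda+1$ for every $x$.

\subsection{Boosting and generalization}

Draw $m\ge2$ examples, give them unit weights, and run $T=\lceil9\log m\rceil$
rounds. In round $t$, compute $g_t=g_\nu$ for the normalized weights $\nu$, and
halve the weight of each example with $y\in g_t(x)$. Return
\[
g(x)=\big\{a: a\in g_t(x)\text{ for more than }T/2\text{ rounds }t\big\}.
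\]
Counting memberships gives $|g(x)|\le2(8\Lambda+1)\le34k(1+d/\lambda)$.

Take $\delta'=\delta/(2Tn^2)$, so that all calls to Lemma~\ref{lem:pair} succeed
with probability at least $1-\delta/2$. The final total weight is then at most
$m(5/8)^T<2^{-T/2}$. An example with $y\notin g(x)$ would have weight at least
$2^{-T/2}$. So $g$ covers every training example.

Each vector $w_{ab}$ is determined by at most $d$ training examples. Hence $g$ is
determined by the examples at $Q=Tn^2d$ indices in $\{0,\dots,m\}$, where $0$
marks an unused slot. Fix these indices and condition on the corresponding
examples. If the resulting predictor has error above $\epsilon$, it covers all
the other examples with probability at most $e^{-\epsilon(m-Q)}$. The probability
that $g$ covers the sample and has error above $\epsilon$ is therefore at most
\[
(m+1)^Qe^{-\epsilon(m-Q)}.
\]
Since $Q=O(n^2d\log m)$, this is at most $\delta/2$ for some $m$ polynomial in
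$n$, $d$, $1/\epsilon$ and $\log(1/\delta)$. \qed

\end{document}
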